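# A short proof of the consistency of the Hilbert kernel density estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_1,\dots,X_n$ be an i.i.d. sample from an arbitrary density $f$ on $\mathbb R^d$. Devroye and Krzyżak (1999) showed that their Hilbert density estimate, of any fixed order $k\ge 1$, tends to $f(x)$ in probability at almost every $x$. We prove this theorem with one truncation and Chebyshev's inequality. The terms of the estimate can only increase when observations are deleted from them, and this reduces the variance bound to the same one-dimensional integral that gives the mean. No order statistics are needed, and points with $f(x)=0$ require no separate treatment.

*MSC:* Primary 62G05; secondary 60F05

*Keywords:* Density estimation; Hilbert kernel; Weak consistency; U-statistic; Truncation

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $f$ on $\mathbb R^d$. Write $\|\cdot\|$ for the Euclidean norm and $V_d$ for the volume of its unit ball in $\mathbb R^d$. The kernel estimate of Rosenblatt (1956) and Parzen (1962),
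$$
\frac1{nh^d}\sum_{i=1}^n K\Big(\frac{x-X_i}{h}\Big),
$$
requires a bandwidth $h$. Devroye and Krzyżak (1999) noticed that the nonintegrable kernel $K(u)=\|u\|^{-d}$ gives the same value for every $h$, and that dividing this value by $V_d\log n$ makes it consistent.

**Theorem 1** (Devroye and Krzyżak, 1999). *For every density $f$ and almost every $x$,*
$$
\frac1{V_d\,n\log n}\sum_{i=1}^n\frac1{\|x-X_i\|^d}\to f(x)\quad\text{in probability.}
$$

This is the case $k=1$ of their main theorem, stated below as Theorem 2, in which the sum runs over all $k$-element subsets of the sample. The purpose of this note is to give a short proof of that theorem for all $k$, $d$ and $f$. Beyond elementary probability and integration, we use only Lebesgue's differentiation theorem.

*Comparison with the original proof.* Devroye and Krzyżak first treat uniform random variables. They represent the order statistics by sums of exponentials and control these sums with the Hájek–Rényi inequality. They then classify subsets by the number of low ranks they contain, and compare the resulting lattice sums with multiple integrals. A quantile transform and conditioning on a binomial count lead to a general density, at points where $f(x)>0$. We know of no other proof that covers every $k$. The proof below keeps their passage to the volumes $V_d\|x-X_i\|^d$, but needs none of the steps just listed.

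*Connection with the classical weak law.* Truncation followed by Chebyshev's inequality is the standard route to weak laws for independent summands with infinite mean (Feller, 1971, Section VII.7), and for $k=1$ our proof is that argument. Grouping the covariances of a U-statistic by the size of the overlap goes back to Hoeffding (1948). For $k\ge2$ we add two observations. First, the terms should be capped at a level of order $n^k$, rather than the level $n$ suited to independent terms with the same tail. Second, if two terms share some observations, deleting these from one term can only increase it, and makes it independent of the other. Thus only first moments have to be computed.

*Relation with regression estimates.* The same kernel was used for regression by Devroye et al. (1998). Mitra and Sire (2021) study rates of convergence for that estimate, and Wang and Scott (2022) extend its consistency to Riemannian manifolds. We do not use these results.

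## 2. Weak pointwise consistency

Fix an integer $k\ge1$. For $n\ge\max(k,2)$, the Hilbert density estimate of order $k$ is
$$
f_n(x)=\left[\frac{2^k}{V_d^k\,kV_k\binom nk\log n}\sum_{A\subseteq\{1,\dots,n\}:\,|A|=k}\frac1{\big(\sum_{i\in A}\|x-X_i\|^{2d}\big)^{k/2}}\right]^{1/k}.
$$
Since $V_1=2$, order one gives the estimate in Theorem 1.

**Theorem 2** (Devroye and Krzyżak, 1999). *Let $f$ be any density on $\mathbb R^d$, and let $k\ge1$ be fixed. Then $f_n(x)\to f(x)$ in probability for Lebesgue-almost every $x\in\mathbb R^d$.*

## 3. A weak law

For uniform $[0,1]$ variables, the following statement is the basic lemma of Devroye and Krzyżak. We prove it directly in the generality needed for Theorem 2.

**Lemma.** *Let $W_1,W_2,\dots$ be i.i.d. nonnegative random variables whose distribution function $F$ satisfies $F(u)/u\to\lambda\in[0,\infty)$ as $u\downarrow0$. Put $R_A=(\sum_{i\in A}W_i^2)^{1/2}$, with $R_\emptyset=0$. Fix $k\ge1$ and set $c=\lambda^kV_k/2^k$. Then*
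$$
T_n\stackrel{\rm def}{=}\frac1{\binom nk\log n}\sum_{A\subseteq\{1,\dots,n\}:\,|A|=k}R_A^{-k}\to kc\quad\text{in probability.}
$$

**Proof.** Since $\lambda<\infty$ and $F\le1$, there is a constant $C>0$ with $F(u)\le Cu$ for all $u>0$. In particular, $W_i>0$ almost surely. Fix $\varepsilon\in(0,1)$. For sets $A\subseteq\{1,\dots,n\}$ of any size, define
$$
Y_A=\max(R_A,\varepsilon/n)^{-k}=\int_{\varepsilon/n}^\infty I_{[R_A\le r]}\,\frac{k\,\mathrm dr}{r^{k+1}},
$$
so that
$$
\mathbf E\,Y_A=k\int_{\varepsilon/n}^\infty\frac{\mathbf P\{R_A\le r\}}{r^{k+1}}\,\mathrm dr. \tag{1}
$$
Let $T_n'$ be $T_n$ with each $R_A^{-k}$ replaced by $Y_A$. We claim that

(A) $\mathbf P\{T_n\ne T_n'\}\le C\varepsilon$;

(B) $\mathbf E\,T_n'\to kc$;

(C) $\operatorname{Var}T_n'=\mathrm O(1/\log n)$.

Constants in $\mathrm O(\cdot)$ depend only on $k$, $F$ and $\varepsilon$. By (B), (C) and Chebyshev's inequality, $T_n'\to kc$ in probability. By (A), it follows that $\limsup_n\mathbf P\{|T_n-kc|>\eta\}\le C\varepsilon$ for every $\eta>0$. Letting $\varepsilon\downarrow0$ gives the Lemma.

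**Proof of part A.** If $W_1,\dots,W_n$ all exceed $\varepsilon/n$, then $T_n=T_n'$. This condition fails with probability at most $nF(\varepsilon/n)\le C\varepsilon$.

**Proof of part B.** Let $|A|=k$ and $g(r)=r^{-k}\,\mathbf P\{R_A\le r\}$. We first check that $g(r)\to c$ as $r\downarrow0$. For a box $Q=\prod_{i=1}^k(a_i,b_i]$ with $0\le a_i<b_i<\infty$,
$$
\frac{\mathbf P\{(W_1,\dots,W_k)\in rQ\}}{r^k}=\prod_{i=1}^k\frac{F(rb_i)-F(ra_i)}r\to\lambda^k\operatorname{vol}(Q).
$$
The set $D=\{w\in(0,\infty)^k:\|w\|\le1\}$ is bounded and has a null boundary. It therefore lies between two finite disjoint unions of such boxes whose volumes are arbitrarily close. Hence
$$
g(r)=r^{-k}\,\mathbf P\{(W_1,\dots,W_k)\in rD\}\to\lambda^k\operatorname{vol}(D)=c.
$$

The range $r>1$ contributes at most $1$ to (1). Substituting $r=e^{-s}$ in the rest, we get
$$
\mathbf E\,T_n'=\frac{\mathbf E\,Y_A}{\log n}=\frac k{\log n}\int_0^{\log(n/\varepsilon)}g(e^{-s})\,\mathrm ds+\mathrm O\Big(\frac1{\log n}\Big)\to kc,
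$$
because the integrand is bounded and tends to $c$ as $s\to\infty$.

**Proof of part C.** Let $|A|=|B|=k$. If $A$ and $B$ are disjoint, then $\operatorname{Cov}(Y_A,Y_B)=0$. Suppose that $|A\cap B|=j\ge1$. We have $0\le Y_B\le Y_{B\setminus A}$, and $Y_{B\setminus A}$ is independent of $Y_A$, so
$$
\operatorname{Cov}(Y_A,Y_B)\le\mathbf E\{Y_AY_B\}\le\mathbf E\,Y_A\cdot\mathbf E\,Y_{B\setminus A}.
$$
The event $R_{B\setminus A}\le r$ forces $W_i\le r$ for each of the $k-j$ indices $i\in B\setminus A$. Its probability is thus at most $(Cr)^{k-j}$, also when $j=k$. By (1),
$$
\mathbf E\,Y_{B\setminus A}\le kC^{k-j}\int_{\varepsilon/n}^\infty\frac{\mathrm dr}{r^{j+1}}=\mathrm O(n^j).
$$
For a given $A$, there are $\binom kj\binom{n-k}{k-j}=\mathrm O(n^{k-j})$ sets $B$ with $|A\cap B|=j$. Hence $\sum_B\operatorname{Cov}(Y_A,Y_B)\le\mathrm O(n^k)\,\mathbf E\,Y_A$. Summing over $A$ and using (B),
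$$
\operatorname{Var}T_n'\le\frac{\mathrm O(n^k)}{\binom nk\log n}\,\mathbf E\,T_n'=\mathrm O\Big(\frac1{\log n}\Big).\qquad\square
$$

## 4. Proof of Theorem 2

Lebesgue's differentiation theorem (Wheeden and Zygmund, 1977, Chapter 7) states that, for integrable $f$, almost every $x$ has $f(x)$ finite and
$$
\lim_{r\downarrow0}\frac1{r^d}\int_{\|y-x\|\le r}|f(y)-f(x)|\,\mathrm dy=0. \tag{2}
$$
Fix such an $x$, and put $W_i=V_d\|x-X_i\|^d$. Then $F(u)=\mathbf P\{W_1\le u\}$ is the integral of $f$ over the ball of volume $u$ centered at $x$. So (2) gives $F(u)/u\to f(x)$ as $u\downarrow0$. The Lemma, with $\lambda=f(x)$, yields
$$
f_n(x)^k=\frac{2^k}{kV_k}\,T_n\to f(x)^k\quad\text{in probability.}
$$
Taking $k$th roots finishes the proof. $\square$

## 5. Other metrics

Devroye and Krzyżak also propose versions of $f_n$ built from $\ell_p$ and $\ell_q$ norms, without analyzing them or specifying the normalizing constant. The proof above covers these too. Let $V_{m,p}$ be the volume of the unit $\ell_p$ ball in $\mathbb R^m$.

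**Theorem 3.** *Fix $k\ge1$, $1\le p\le\infty$ and $1\le q<\infty$. For every density $f$ on $\mathbb R^d$ and almost every $x$,*
$$
\left[\frac{2^k}{V_{d,p}^k\,kV_{k,q}\binom nk\log n}\sum_{A\subseteq\{1,\dots,n\}:\,|A|=k}\frac1{\big(\sum_{i\in A}\|x-X_i\|_p^{qd}\big)^{k/q}}\right]^{1/k}\to f(x)\quad\text{in probability.}
$$

**Proof.** Take $W_i=V_{d,p}\|x-X_i\|_p^d$ and $R_A=(\sum_{i\in A}W_i^q)^{1/q}$. All norms on $\mathbb R^d$ are equivalent, so (2) still gives $F(u)/u\to f(x)$. As before, $R_A$ is nondecreasing in $A$, and $R_A\ge W_i$ for $i\in A$. The proofs of parts A and C are therefore unchanged. In part B, the set $D$ becomes the positive part of the unit $\ell_q$ ball, which is bounded, has a null boundary and has volume $V_{k,q}/2^k$. Thus $T_n\to kV_{k,q}f(x)^k/2^k$ in probability, and the claim follows on normalizing and taking $k$th roots. $\square$
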